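# Simplex Faces as the Obstacle in Enumerating Extreme Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Murty gave an efficient algorithm for enumerating the extreme points of a polytope in his Class 2, where every hyperplane through an extreme point leaves an incident facet on one side. We show that this hypothesis is needed only at extreme points next to one kind of simplex face.

In a polytope of dimension $n$, a *$k$-obstruction* is a $k$-dimensional simplex face that lies on more than $n$ facets and is contained in a nondegenerate $(n-k-1)$-dimensional face with more than $n$ extreme points. For each fixed $k$, we enumerate the extreme points in incremental polynomial time, provided that a form of Murty's hypothesis holds at the apexes of the simplex faces built on $k$-obstructions. When there is no $k$-obstruction, the algorithm need not be given $k$, and it also computes the facets from the extreme points. One theorem thus covers Class 2, simple polytopes, simplicial polytopes, all polytopes without a $k$-dimensional simplex face, and the duals of the last.

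For a possibly unbounded polyhedron in which no $k$-dimensional simplex face lies on more than $n$ facets, with $k$ fixed, we also rank the extreme points efficiently by any linear function that is bounded below. We do not obtain an efficient algorithm for all polytopes.

**Key words:** Enumeration and ranking of extreme points, degeneracy, simplex faces, dual polytopes, face figures, linear programs.

## 1 Introduction

We study the enumeration of the extreme points of

$$K=\{x\in R^n : A_i x\le b_i,\quad i=1,\dots,m\}, \tag{1}$$

where the data are rational and have total size $L$. We assume that $K$ has dimension $n\ge1$, that it has an extreme point, and that the inequalities correspond one-to-one to its facets. Implicit equations and redundant inequalities can be removed in polynomial time by solving linear programs (LPs). A *polytope* is a bounded polyhedron. All arithmetic is exact.

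We write $\langle U\rangle$ for the convex hull of $U$. A *$k$-simplex face* is a face that is a simplex of dimension $k$. A nonempty face of codimension $j$ lies on at least $j$ facets, and it is *nondegenerate* if it lies on exactly $j$. The intersection of an empty family of facets is the polyhedron itself.

As in [12], an enumeration algorithm is *efficient* if, after listing $r$ extreme points, it finds another one or establishes that none is left in time polynomial in $r$ and $L$.

**How to order the extreme points.** A *height function* for a polyhedron is a linear function $h$ that takes distinct values at distinct extreme points and is positive on every nonzero recession direction. Suppose $cx$ is bounded below on $K$; the choice $c=0$ is allowed. Put

$$h(x)=cx-\varepsilon\sum_{i=1}^m A_ix+\sum_{j=1}^n\varepsilon^{j+1}x_j. \tag{2}$$

Extreme points and suitably scaled extreme directions have polynomial size [15, Chapter 10]. So we can compute an $\varepsilon>0$ of polynomial size with the following property: on each extreme direction, and on each difference of two extreme points, $h$ has the sign of the first nonzero term in (2). A nonzero recession direction $z$ satisfies $cz\ge0$ and $\sum_i A_iz<0$. Hence $h$ is a height function, and it refines the order of the extreme points given by $c$.

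On every nonempty face, $h$ has a unique minimizer, the *bottom* of the face. It has a maximizer exactly when the face is bounded. That maximizer is also unique and is called the *top*. Both are extreme points, and each is found by one LP. The word *lower* always refers to $h$.

## 2 Historical Note

No efficient algorithm is known for general polytopes. See [9] for the problem and its equivalent forms, and [1] for a recent discussion of certifying that a list of extreme points is complete. For unbounded polyhedra there is no efficient algorithm unless P = NP [10].

Polynomial total time is known for several classes:

- Pivoting handles simple polytopes, and those with a bounded number of extra facets at each extreme point [2, 6].
- The primal-dual method of Bremner, Fukuda and Marzetta [4] handles the dual classes, including simplicial polytopes.
- There are algorithms for network polyhedra [14] and for 0/1-polytopes [5].
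- All faces can be listed in time polynomial in their number and the input size [8]. Their number may be exponential in the numbers of facets and extreme points.
- Eppstein and Löffler [7] treat polyhedra whose bounded faces have bounded dimension.

Murty [12] puts a polytope in **Class 2** if each hyperplane through each extreme point $v$ has a facet containing $v$ in one of its closed halfspaces. All other polytopes form Class 1. His main result, Theorem 10.1 of [12], gives an efficient algorithm for Class 2, based on linear and convex quadratic programs.

Class 2 turns out to be small: its members have at most $2(m-n+1)$ extreme points (Theorem 7.4). Our main result, Theorem 7.1, extends efficient enumeration to a hierarchy of classes that contains Class 2 together with the simple and the simplicial polytopes. In particular, for fixed $k$, it applies to every polytope with no $k$-simplex face, whatever its dimension and however degenerate it is. We have not found this result in the literature even for $k=2$, the case of polytopes with no triangular 2-face. Theorem 7.3 extends the polynomial case of [7]. Their restriction on the dimension of all bounded faces is replaced by a restriction on simplex faces alone.

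We use several earlier ideas.

- Eppstein and Löffler [7] find extreme points by optimizing over intersections of few facets. Our Lemma 4.1 is related to their Lemma 1, which is also proved by induction through a vertex figure. Their lemma produces a large face on one side of a hyperplane. Ours produces a simplex, and the algorithm depends on this.
- Predicting the next extreme point of a sweep from lower ones is the dual form of Seidel's shelling method [16].
- The low dimension step of Section 6 is due to Murty and Chung [13].
- Working on the dual of the known convex hull comes from [4, 12]. Recursion on face figures is standard [3].

Our procedure differs from Murty's. We make no claim about his conjecture that his own procedure succeeds on Class 1.

## 3 Key Facts on Faces and Dual Polytopes

The following facts are standard [15, 17].

**Smallest faces.** Every nonempty face of a polyhedron is the intersection of the facets containing it. For a nonempty set $U$ of its points, $\Delta(U)$ denotes the smallest face containing $U$. It is obtained by turning into equations all inequalities that are tight throughout $U$.

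**Cones.** The feasible directions at an extreme point $v$ form a pointed cone $C_v$. Its faces correspond to the faces containing $v$, with dimensions and inclusions preserved. Each face containing $v$ lies in the translate by $v$ of its cone.

If $w$ generates an extreme ray of a pointed polyhedral cone $C$, then the image of $C$ modulo the line through $w$ is pointed. Its faces are the images of the faces of $C$ containing $w$, and its facets are the images of the facets containing $w$.

**Face figures.** Let $K$ be a polytope and $G$ a nonempty proper face. Let $I$ index the facets containing $G$, and let $T$ be the linear space parallel to $G$. The *face figure*

$$K/G=\Big\{z\in T^\perp : A_iz\le0\ \ (i\in I),\quad \sum_{i\in I}A_iz=-1\Big\}$$

is a polytope of dimension $n-\dim G-1$. Its nonempty faces correspond to the faces of $K$ that properly contain $G$, with codimensions and inclusions preserved.

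Fix $g\in G$. For $y\in K\setminus G$, project $y-g$ orthogonally onto $T^\perp$ and scale the result to obtain a point $\pi(y)\in K/G$. A face properly containing $G$ contains $y$ exactly when the corresponding face of $K/G$ contains $\pi(y)$.

**Duality.** Let $X=\{z:q^iz\le1\text{ for all }i\}$ be a polytope of dimension $d$, described without redundancy. Its dual

$$X^*=\{p:pz\le1\text{ for all }z\in X\}$$

has the $q^i$ as its extreme points. A nonempty proper face $S$ of $X^*$ corresponds to the face $\{z\in X:pz=1\text{ for all }p\in S\}$, which has dimension $d-1-\dim S$. The correspondence reverses inclusions. In particular, the extreme points of either face correspond to the facets containing the other.

## 4 Simplex Faces and Their Properties

Given a linear function $h$, call an extreme ray of a cone *negative* if $h<0$ at its nonzero points. We identify each ray with a generator.

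**Lemma 4.1:** *Let $C\ne\{0\}$ be a pointed polyhedral cone, $h$ a linear function, and $k\ge0$. Suppose that every intersection of at most $k$ facets of $C$ contains a negative extreme ray. Then some face of $C$ is generated by $k+1$ linearly independent negative extreme rays.*

**Proof:** We use induction on $k$. For $k=0$, the hypothesis says that $C$ has a negative extreme ray, which is the required face.

Let $k\ge1$. Choose a facet $F$ that misses some negative extreme ray. Write $F=C\cap\{a=0\}$, where $a$ is linear and nonnegative on $C$.

Both the hypothesis and the conclusion depend only on which extreme rays are negative. This set is unchanged if we add to $h$ a sufficiently small linear function that is positive on $C\setminus\{0\}$. By choosing that function generically, we may assume that the ratios $h(y)/a(y)$ are distinct for the extreme rays $y$ outside $F$.

Let $w$ be the ray with the least ratio. It is negative, by the choice of $F$. Define

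$$h'=h-\frac{h(w)}{a(w)}\,a .$$

Then $h'(w)=0$, $h'=h$ on $F$, and $h'>0$ on all other extreme rays outside $F$. Therefore

$$\text{every extreme ray } y \text{ with } h'(y)<0 \text{ lies in } F \text{ and has } h(y)<0. \tag{3}$$

Let $C'$ be the image of $C$ modulo the line through $w$. The function $h'$ is well defined on $C'$. Also $C'\neq\{0\}$, because $F$ contains an extreme ray.

Take any $k-1$ or fewer facets of $C'$. The corresponding facets of $C$, together with $F$, share an extreme ray $z$ with $h(z)<0$. Since $z\in F$, we have $h'(z)<0$. So the intersection of the chosen facets of $C'$ contains a point, and hence an extreme ray, on which $h'<0$.

By induction, $C'$ has a face $D'$ generated by $k$ independent rays on which $h'<0$. Let $D$ be the corresponding face of $C$, which contains $w$. Every extreme ray $y\ne w$ of $D$ has a nonzero image in $D'$, so $h'(y)<0$. By (3), $y$ lies in $F$ and is negative for $h$.

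Thus $D$ is generated by $w$ and $D\cap F$. Since $a(w)>0$, the quotient map is injective on $\{a=0\}$, and it maps $D\cap F$ onto $D'$. So the face $D\cap F$ is generated by $k$ independent negative extreme rays. Adding $w$ gives the $k+1$ rays required. □

**Theorem 4.2:** *Let $v$ be an extreme point of a polyhedron $P$ of positive dimension, equipped with a height function, and let $k\ge0$. At least one of the following holds.*

*(a) $v$ is the bottom of an intersection of at most $k$ facets.*

*(b) $v$ is the top of $\Delta(U)$ for a set $U$ of $k+1$ extreme points lower than $v$.*

*(c) $\langle U\cup\{v\}\rangle$ is a $(k+1)$-simplex face for a set $U$ of $k+1$ extreme points lower than $v$.*

**Proof:** Suppose (a) fails. Then every intersection of at most $k$ facets of $C_v$ contains a direction along which $h$ decreases, and so contains a negative extreme ray. By Lemma 4.1, $v$ lies in a face $E$ of dimension $k+1$ whose cone at $v$ is generated by $k+1$ negative rays.

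We have $h\le h(v)$ on $E$, so $E$ is bounded and $v$ is its top. Let $U$ consist of the other ends of the $k+1$ edges of $E$ at $v$. These points are lower than $v$, and $U\cup\{v\}$ is affinely independent.

If $\Delta(U)=E$, then (b) holds. Otherwise $\Delta(U)$ is a facet of $E$, with the same affine hull as $U$. Within its own affine hull, $E$ then lies on the side of this facet that contains $v$. It also lies in the cone with apex $v$ spanned by the edges to $U$. The intersection of these two sets is $\langle U\cup\{v\}\rangle$, so (c) holds. □

In cases (a) and (b), $v$ is the solution of one LP from a short list determined by the lower extreme points. Only case (c) needs more work. The following definitions isolate the difficult part of it.

**Definition 4.1 (Order):** An extreme point $v$ has *order at most $k$* if, for every hyperplane through $v$, some intersection of at most $k$ facets containing $v$ lies in one of the two closed halfspaces.

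Every extreme point of a Class 2 polytope has order at most 1.

**Definition 4.2 (Crowded simplex, apex):** A simplex face is *crowded* if it lies on more than $n$ facets. An extreme point $v$ is an *apex over* a $k$-simplex face $G$ if $\langle G\cup\{v\}\rangle$ is a $(k+1)$-simplex face.

The threshold $n$ is always the dimension of the original $K$, even when we work on an auxiliary polytope of smaller dimension.

**Definition 4.3 (Obstruction):** A *$k$-obstruction* of a polytope $K$ is a crowded $k$-simplex face that is contained in a nondegenerate face of dimension $n-k-1$ having more than $n$ extreme points.

## 5 The Simplex Checking Step

This step will be applied to $K$ and to certain dual polytopes. Its input consists of:

- a polyhedron $P$ of dimension $d$, with $1\le d\le n$, that has an extreme point and is given by its facet inequalities;
- a possibly empty list $V$ of extreme points of $P$;
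- an integer $k\ge0$.

Fix a height function for $P$. The step generates extreme points of $P$, called *candidates*, and it may *record* some simplex faces. A top is computed only when the face in question is bounded.

1. For every nonempty intersection of at most $k$ facets, take its bottom and its top as candidates.

2. For every $U\subseteq V$ with $|U|=k+1$, take the top of $\Delta(U)$ as a candidate.

3. For every such $U$, test whether $G=\langle U\rangle$ is a $k$-simplex face. If it is, and it is crowded, record it. If it is, and it is not crowded, delete at most $n-d+k+1$ members from the family of facets containing $G$, in all possible ways. Each time, take the top of the intersection of the remaining members as a candidate.

To perform the test in part 3, check that $U$ is affinely independent and that $\dim\Delta(U)=k$. Then use $k+1$ LPs to check that the barycentric coordinates with respect to $U$ are nonnegative on $\Delta(U)$.

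If $P$ has $M$ facets, the number of LPs solved is, up to a polynomial factor, at most

$$(M+1)^k+|V|^{k+1}(n+1)^{\,n-d+k+1}. \tag{4}$$

**Theorem 5.1:** *Suppose $V$ is incomplete, and let $v$ be the lowest extreme point of $P$ outside $V$. Either $v$ is a candidate, or $v$ has order greater than $k$ and is an apex over a recorded simplex.*

**Proof:** Assume that $v$ is not a candidate. If its order were at most $k$, the hyperplane $h(x)=h(v)$ would show that $v$ is the top or the bottom of an intersection of at most $k$ facets. Part 1 would then generate $v$. So its order exceeds $k$.

All extreme points lower than $v$ belong to $V$. Parts 1 and 2 therefore exclude cases (a) and (b) of Theorem 4.2. By case (c), $v$ is the top of a $(k+1)$-simplex face $E$ whose opposite facet $G$ is spanned by members of $V$.

Suppose $G$ is not crowded. At most $n$ facets of $P$ contain $G$, and at least $d-k-1$ of them contain $E$. So at most $n-d+k+1$ contain $G$ but not $E$. When part 3 deletes exactly these, it obtains $E$ and generates its top $v$, a contradiction. Hence $G$ is crowded, and it is recorded. □

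**A numerical example.** Let $P=[0,1]^4$, $k=1$, and $h=x_1+2x_2+4x_3+8x_4$. Part 1 generates the ten extreme points having at most one, or at least three, coordinates equal to 1. It misses the six points $e_i+e_j$, where the $e_i$ are the unit vectors, so $P$ is in Class 1. Once the $e_i$ are listed, part 2 generates $e_i+e_j$ as the top of the square $\Delta(\{e_i,e_j\})$.

## 6 The Final Step

Here $K$ is a polytope. Suppose that the checking step on $K$ has produced no candidate outside $V$. For each recorded simplex $G$, we try to verify that all faces of dimension $k+1$ containing $G$ are already accounted for.

Let $X=K/G$, written in rational affine coordinates. Its dimension is $d=n-k-1$. We have $d\ge1$, since a facet is never crowded. Let $W$ be the set of those extreme points of $X$ that have the form $\pi(y)$ with $y\in V\setminus G$.

Any extreme point of $X$ outside $W$ yields a new extreme point of $K$. Indeed, the corresponding face $E$ of $K$ contains no member of $V\setminus G$. Maximize $\sum_{i\in I}(b_i-A_ix)$ over $E$, where $I$ indexes the facets containing $G$. An optimal extreme point lies outside $G$, and therefore outside $V$.

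**Low dimension step.** If $W$ does not affinely span $R^d$, choose a hyperplane containing $W$. Optimize its normal over $X$ in both directions. One of the two optimal extreme points lies off the hyperplane, and hence outside $W$.

**Dual polytope step.** Otherwise, move the origin to the centroid of $d+1$ affinely independent members of $W$. Write $X=\{z:q^iz\le1\text{ for all }i\in I\}$, and put

$$\Omega=\langle W\rangle^*=\{p:pw\le1\text{ for all }w\in W\}.$$

Then $\Omega$ is a polytope whose facets correspond to the members of $W$, and $X^*\subseteq\Omega$. Let $\Lambda$ consist of those $q^i$ that are extreme points of $\Omega$. Apply the checking step to $\Omega$, with the list $\Lambda$ and the same $k$.

Suppose it generates a candidate $p\notin\Lambda$. An extreme point of $\Omega$ lying in $X^*$ is also extreme in $X^*$, and so belongs to $\Lambda$. Hence $p\notin X^*$. The maximum of $pz$ over $X$ therefore exceeds 1, and an optimal extreme point lies outside $W$.

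If instead all candidates belong to $\Lambda$, call $G$ *cleared* if no simplex of $\Omega$ was recorded, and *unresolved* otherwise.

**Theorem 6.1:** *If $G$ is cleared, every apex over $G$ belongs to $V$. If $G$ is unresolved, it is a $k$-obstruction of $K$.*

**Proof:** Suppose $G$ is cleared. By Theorem 5.1 applied to $\Omega$, the list $\Lambda$ is complete. So $\Omega=X^*$, and $X=\langle W\rangle$.

Let $v$ be an apex over $G$. The face $\langle G\cup\{v\}\rangle$ corresponds to an extreme point of $X$, which must belong to $W$. So this face contains a member of $V\setminus G$. Its only extreme point outside $G$ is $v$, and hence $v\in V$.

Now suppose $G$ is unresolved. Then $\Omega$ has a $k$-simplex face $S$ that is spanned by members of $\Lambda$ and lies on more than $n$ facets of $\Omega$. In particular, $S$ is a proper face. Since $S\subseteq X^*\subseteq\Omega$, a hyperplane that exposes $S$ in $\Omega$ also exposes it in $X^*$. So $S$ is a proper face of $X^*$.

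Let $H'$ be the face of $X$ dual to $S$. It has codimension $k+1$. It lies on exactly $k+1$ facets, one for each extreme point of $S$. It contains every $w\in W$ whose facet of $\Omega$ contains $S$, so it contains more than $n$ members of $W$.

Let $H$ be the face of $K$ corresponding to $H'$. Then $H$ contains $G$, has codimension $k+1$, lies on exactly $k+1$ facets of $K$, and contains more than $n$ members of $V$. Thus $G$ is a $k$-obstruction. □

## 7 Results

The *procedure at level $k$* applies the checking step to $K$, and then applies the final step to every recorded simplex. It returns as soon as it has an extreme point outside $V$. Consider the following condition on a polytope.

**Condition $C_k$:** Every apex over a $k$-obstruction has order at most $k$.

**Theorem 7.1:** *Let $K$ be a polytope given by (1), let $V$ be any list of $r$ of its extreme points, and let $k\ge0$. The procedure at level $k$ takes time*

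$$(m+r)^{O(k+1)}L^{O(1)}. \tag{5}$$

*Suppose that it finds no new extreme point.*

*(i) If $K$ satisfies Condition $C_k$, then $V$ is complete.*

*(ii) If no simplex is unresolved, then $V$ is complete, with no further assumption on $K$.*

*Consequently, for each fixed $k$, there is an efficient enumeration algorithm for the polytopes satisfying $C_k$. There is also a single algorithm, correct for all polytopes, that finds a new extreme point or proves completeness in time (5), where $k$ is the least integer for which $K$ has no $k$-obstruction.*

**Proof:** For the checking step on $K$, use (4) with $d=n$ and $M=m$. At most $r^{k+1}$ simplices are recorded. For each of them, the checking step on $\Omega$ has $d=n-k-1$, at most $r$ facets, and a list of at most $m$ points. By (4), up to a polynomial factor it solves at most

$$(r+1)^k+m^{k+1}(n+1)^{2k+2}$$

LPs. All the LPs have size polynomial in $L$ and $r$, and $n<m$. This proves (5).

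Suppose no new extreme point is found although $V$ is incomplete. Let $v$ be the lowest missing extreme point. By Theorem 5.1, $v$ has order greater than $k$ and is an apex over a recorded simplex $G$. Since $v\notin V$, Theorem 6.1 shows that $G$ is not cleared. So $G$ is unresolved, which proves (ii). By Theorem 6.1 again, $G$ is a $k$-obstruction. Then $v$ violates $C_k$, which proves (i).

For the last assertion, run the procedure at levels $0,1,2,\dots$ until it finds a new extreme point or leaves no simplex unresolved. The answer is correct by (ii). By Theorem 6.1, the process stops no later than the first level $k$ with no $k$-obstruction. Such a level exists, because a $k$-obstruction requires $k\le n-k-1$. □

**Corollary 7.2:** *Every Class 2 polytope satisfies $C_1$. A polytope has no $k$-obstruction, and so satisfies $C_k$, in each of the following cases.*

*(a) It has no $k$-simplex face.*

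*(b) It has no nondegenerate face of dimension $n-k-1$.*

*(c) Each extreme point lies on at most $n+k$ facets.*

*(d) Each facet has at most $n+k$ extreme points.*

*For fixed $k$, the facets of a polytope with no $k$-obstruction can also be enumerated efficiently from its extreme points.*

**Proof:** The first statement and cases (a) and (b) follow from the definitions.

For (c), ascend from an extreme point to a $k$-dimensional face, one dimension at a time. Each of the $k$ steps reduces the number of containing facets, so no $k$-simplex face is crowded.

For (d), descend from a facet to a face of dimension $n-k-1$ in the same way. Each of the $k$ steps reduces the number of extreme points, so at most $n$ remain.

For the last statement, put the origin in the interior of $K$. Suppose $G\subseteq H$ are faces as in Definition 4.3. The face of $K^*$ dual to $H$ is a crowded $k$-simplex. It is contained in the face dual to $G$, which is nondegenerate, has dimension $n-k-1$, and has more than $n$ extreme points. By symmetry, $K$ has a $k$-obstruction exactly when $K^*$ does. Now apply Theorem 7.1 to $K^*$. □

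For $k=0$, cases (c) and (d) are the simple and the simplicial polytopes. Case (a) with $k=2$ includes all zonotopes and all cubical polytopes of dimension at least 3. Case (a) also includes every polytope combinatorially equivalent to a product of any number of polytopes of dimension less than $k$, since a simplex is not a product of two polytopes of positive dimension.

The checking step does not require boundedness. Used alone, it solves the problem of ranking extreme points [11].

**Theorem 7.3:** *Let $K$ be a possibly unbounded polyhedron as in Section 1, and let $cx$ be bounded below on $K$. Include the size of the rational vector $c$ in $L$. The extreme points of $K$ can be listed in nondecreasing order of $cx$ with the following guarantee. After $r$ have been listed, the next one is found, or completeness is established, in time (5), where $k$ is the least integer such that the listed points span no crowded $k$-simplex face.*

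*In particular, for fixed $k$, the ranking is efficient on polyhedra with no crowded $k$-simplex face.*

**Proof:** Use the height function (2), and keep as $V$ the $r$ lowest extreme points. Apply the checking step with parameters $0,1,2,\dots$ until it records nothing. This first happens at the stated $k$.

By Theorem 5.1, the lowest extreme point outside $V$, if one exists, is then a candidate. Every candidate is an extreme point. So we append the lowest candidate outside $V$, or stop if there is none. The time bound follows from (4) with $d=n$. □

By [10], the bound in Theorem 7.3 cannot be replaced by a polynomial independent of $k$, unless P = NP.

Finally, on Class 2 itself, part 1 of the checking step is enough. The total time is then polynomial in the input alone.

**Theorem 7.4:** *A Class 2 polytope of dimension $n$ with $m$ facets has at most $2(m-n+1)$ extreme points. All of them are found by solving $2m$ LPs.*

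**Proof:** For an extreme point $v$, apply the Class 2 property to the hyperplane $h(x)=h(v)$. It shows that $v$ is the top or the bottom of a facet. So minimizing and maximizing $h$ over each facet finds every extreme point.

At least $n$ of these LPs return the top of $K$, and at least $n$ others return its bottom. Hence there are at most $2m-2n$ other extreme points. □

The bound is attained by every simple 3-dimensional polytope. Such a polytope has $2m-4$ extreme points. It is in Class 2 because, for any plane through an extreme point, two of the three edges there lie in one closed halfspace, and so does the facet containing them.
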